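# A complexity gap between linear and symmetric cone programming for interior point algorithms with a second order corrector step

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feasible path following algorithms that move along Mehrotra type second order arcs in the wide neighborhood, with a fixed centering parameter. For the NT scaling the known bound is $O(r^{3/4}\log\epsilon^{-1})$ on every symmetric cone of rank $r$, including the orthant. We prove that the complexity attainable with these arcs depends on the cone, and not only on its rank. For linear programming, explicit step lengths give $O(r^{2/3}\log\epsilon^{-1})$ iterations from every starting point in the neighborhood. For second order cone and semidefinite programming, there are starting points in the neighborhood from which every choice of step lengths needs $\Omega(r^{3/4})$ iterations to halve the duality gap, for each of the NT, XS and SX scalings. From a starting point close to the central path, we recover the bound $O(r^{2/3}\log\epsilon^{-1})$ on every symmetric cone and for all three scalings.

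**Keywords** Symmetric cone · Euclidean Jordan algebra · Interior point method · Second order corrector · Lower bound

**Mathematics Subject Classification** 90C05 · 90C22 · 90C25 · 90C51

## 1 Introduction

Much of the theory of interior point methods (IPMs) for symmetric cone programming (SCP) follows one pattern. An iteration bound is proved for linear programming (LP). It is then carried over to semidefinite programming (SDP), second order cone programming (SOCP) and SCP, with the rank $r$ of the cone in place of the number of variables. The tools come from Nesterov and Todd (1997), Faybusovich (1997) and Monteiro and Zhang (1998). With the Nesterov–Todd (NT) scaling, Schmieta and Alizadeh (2003) recovered the LP bounds for short and long step methods, and Rangarajan (2006) treated infeasible starting points. This suggests that the worst case of an NT method depends only on the rank. Affine scaling methods are a known qualitative exception, since they can fail to converge for SDP (Muramatsu 1998; Muramatsu and Vanderbei 1999). We know of no polynomial path following method for which LP and SDP have been proved to have different exponents.

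Second order methods have followed the same pattern. Power series steps were analysed by Monteiro et al. (1990), and the second order corrector became standard after Mehrotra (1992). For LP, Zhang and Zhang (1995) showed that one corrector lowers the exponent of the feasible long step method from $1$ to $3/4$. Hung and Ye (1996) obtained the exponent $(q+1)/(2q)$ with arcs of order $q$. Zhang and Zhang (2011), whose paper is our starting point, extended the second order algorithm to SCP. For feasible starting points they proved the bound $O(r^{3/4}\log\epsilon^{-1})$ for the NT scaling, which agrees with the LP bound, and $O(r^{5/4}\log\epsilon^{-1})$ for the XS and SX scalings. Curved steps for SDP remain under study; see Yamashita and Yang (2026).

Less is known about lower bounds. Todd and Ye (1996) showed that long step methods for LP can need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. The exponential bound of Allamigeon et al. (2018) concerns doubly exponential reductions of the gap. Neither result decides whether an exponent above $1/2$ belongs to an algorithm or only to its analysis.

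We keep the directions and the neighborhood of Zhang and Zhang (2011), with feasible iterates and a fixed centering parameter, and leave only the step lengths free. We prove three results.

1. For LP, $O(r^{2/3}\log\epsilon^{-1})$ iterations suffice from every point of the neighborhood (Theorem 1). In the bound of Hung and Ye this exponent requires third order arcs.
2. For SOCP and SDP this is false. From some points of the neighborhood, every choice of step lengths needs $\Omega(r^{3/4})$ iterations to halve the gap (Theorem 3). So the NT bound of Zhang and Zhang (2011) is sharp in $r$, and the LP bound does not transfer.
3. From a point close to the central path, $O(r^{2/3}\log\epsilon^{-1})$ iterations suffice on every symmetric cone, for the NT, XS and SX scalings (Theorem 2).

The three results have one cause. In LP the third order error of an arc is, to leading order, the difference of two consecutive terms of a bounded sequence, so it does not accumulate. In a general Jordan algebra a commutator is left over. Near the central path it can be absorbed by a potential function. Elsewhere in the wide neighborhood it can act on one block with the same sign at every iteration.

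Correcting an almost conserved quantity by a term of order $\alpha^2$ is a familiar device in numerical integration (Hairer et al. 2006), and we borrow it. Our results concern the standard second order arcs. With other directions the exponent $1/2$ is attainable in wide neighborhoods (Ai and Zhang 2005; Li and Terlaky 2010), and we do not improve on that.

Section 2 collects the algebraic tools and Sect. 3 states the algorithm. Section 4 contains the proofs, and Sect. 5 lists what remains open.

## 2 Euclidean Jordan algebras

The facts quoted without proof can be found in Faraut and Korányi (1994) and Schmieta and Alizadeh (2003).

Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $\|x\|$ for the induced norm and $\|x\|_2$ for the largest absolute value of an eigenvalue. Linear maps carry the operator norm. Put
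$$L(x)y=x\circ y,\qquad Q_{x,y}=L(x)L(y)+L(y)L(x)-L(x\circ y),\qquad Q_x=Q_{x,x}.$$
Then $\|L(x)\|=\|x\|_2\le\|x\|$ and $\|Q_{x,y}\|\le3\|x\|_2\|y\|_2$. For $p\in\operatorname{int}K$,
$$Q_{Q_px,Q_py}=Q_pQ_{x,y}Q_p,\qquad (Q_px)^{-1}=Q_p^{-1}x^{-1},\qquad \det(Q_px)=(\det p)^2\det x. \tag{1}$$
For $x,s\in\operatorname{int}K$ there is a unique $w\in\operatorname{int}K$ with $Q_ws=x$, called the scaling point.

**Lemma 1** (Schmieta and Alizadeh 2003; Rangarajan 2006) *Let $x,s,p\in\operatorname{int}K$ and $\tau>0$. The eigenvalues of $Q_{x^{1/2}}s$ do not change when $(x,s)$ is replaced by $(Q_px,Q_p^{-1}s)$. Moreover,*
$$\lambda_{\min}(Q_{x^{1/2}}s)\ge\lambda_{\min}(x\circ s),\qquad \|Q_{x^{1/2}}s-\tau e\|\le\|x\circ s-\tau e\|.$$

Let $v=\sum_i v_ic_i$ be a spectral decomposition and $V=\bigoplus_{i\le j}V_{ij}$ the associated Peirce decomposition. On $V_{ij}$, the maps $L(v)$ and $Q_v$ multiply by $(v_i+v_j)/2$ and $v_iv_j$. For $y=\sum_{i\le j}y_{ij}$ define
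$$\chi_v(y)=\Big(\sum_{i<j}(v_i-v_j)^2\|y_{ij}\|^2\Big)^{1/2}.$$
Square brackets denote commutators.

**Lemma 2** $\|[L(v),L(y)]\|\le4\chi_v(y)$.

*Proof* We may assume that $V$ is simple. If $V$ consists of real, complex or quaternionic Hermitian matrices, then $[L(v),L(y)]z=\frac14[[v,y],z]$, and the Frobenius norm of $[v,y]$ is $\chi_v(y)$.

Every other simple algebra has rank at most $3$. The element $y_{ii}$ operator commutes with $v$. For $i<j$, the element $y_{ij}$ operator commutes with $c_i+c_j$ and with each $c_k$, $k\ne i,j$. Hence
$$[L(v),L(y)]=\sum_{i<j}(v_i-v_j)[L(c_i),L(y_{ij})].$$
There are at most three terms, so the norm is at most $2\sqrt3\,\chi_v(y)$. □

## 3 Algorithm

### 3.1 Problem background

We consider the pair
$$(P)\quad\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\in K\},$$
where $A$ is surjective. Since $s$ determines $y$, we omit $y$. For a strictly feasible pair $(x,s)$ let
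$$\mu=\frac{\langle x,s\rangle}{r},\qquad \ell(x,s)=\frac{\lambda_{\min}(Q_{x^{1/2}}s)}{\mu},\qquad d(x,s)=\Big\|\frac{Q_{x^{1/2}}s}{\mu}-e\Big\|.$$
The wide neighborhood $\mathcal N=\mathcal N_{-\infty}(\gamma)$ is the set of strictly feasible pairs with $\ell\ge1-\gamma$.

A scaling element $p$ maps primal vectors to $\widetilde x=Q_px$ and dual vectors to $\widetilde s=Q_p^{-1}s$. The NT, XS and SX scalings are $p=w^{-1/2}$, $p=s^{1/2}$ and $p=x^{-1/2}$. For each of them the systems below have unique solutions. In LP the three scalings give the same directions.

### 3.2 Algorithm

**Step 1:** Fix $\sigma,\gamma\in(0,1)$, $\epsilon\in(0,1/2]$, one of the three scalings, and $(x_0,s_0)\in\mathcal N$. Set $k=0$.

**Step 2:** Stop if $\mu_k\le\epsilon\mu_0$. Otherwise put $(x,s)=(x_k,s_k)$ and find the predictor $(x_a,s_a)\in\ker A\times\operatorname{range}A^T$ from
$$\widetilde x_a\circ\widetilde s+\widetilde x\circ\widetilde s_a=\sigma\mu e-\widetilde x\circ\widetilde s. \tag{2}$$

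**Step 3:** Find the corrector $(x_c,s_c)\in\ker A\times\operatorname{range}A^T$ from
$$\widetilde x_c\circ\widetilde s+\widetilde x\circ\widetilde s_c=-\widetilde x_a\circ\widetilde s_a. \tag{3}$$

**Step 4:** Let $x(\alpha)=x+\alpha x_a+\alpha^2x_c$ and $s(\alpha)=s+\alpha s_a+\alpha^2s_c$. Choose $\alpha_k\in(0,1]$ such that $(x_{k+1},s_{k+1})=(x(\alpha_k),s(\alpha_k))$ lies in $\mathcal N$. Increase $k$ and go to Step 2.

We call a step *admissible* if the whole arc up to $\alpha_k$ lies in $\mathcal N$. Our upper bounds use admissible steps, as do Zhang and Zhang (2011). Our lower bound allows every choice in Step 4.

Equations (2) and (3) give
$$\widetilde x(\alpha)\circ\widetilde s(\alpha)=(1-\alpha)\widetilde x\circ\widetilde s+\alpha\sigma\mu e+\alpha^3E+\alpha^4\widetilde x_c\circ\widetilde s_c, \tag{4}$$
where $E=\widetilde x_a\circ\widetilde s_c+\widetilde x_c\circ\widetilde s_a$. Primal and dual directions are orthogonal, so taking traces gives
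$$\mu(\alpha)=(1-(1-\sigma)\alpha)\mu. \tag{5}$$

**Remark 1** All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $\sigma$ and $\gamma$. For a vector or a linear map, $O(\cdot)$ bounds its norm. A *small step* has length $c_1r^{-3/4}$ and a *large step* has length $c_2r^{-2/3}$, where $c_1$ and $c_2$ are sufficiently small positive constants.

## 4 Analysis

For the upper bounds we analyse each iteration in *normal coordinates*. We apply the NT scaling of the current pair to all primal and dual vectors, including those of the next iteration, and divide them by $\sqrt\mu$. Then $x=s=v$ and $\mu=1$. The quantities $\ell$ and $d$ are unchanged, and primal and dual directions remain orthogonal. A superscript $+$ refers to the next iterate. We also write
$$\dot x=x_a+2\alpha x_c,\qquad \dot s=s_a+2\alpha s_c$$
for the tangent at the end of the arc.

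### 4.1 Linear programming

The first lemma holds for every symmetric cone. It is a form of the estimate of Zhang and Zhang (2011) that also records the gain in centrality.

**Lemma 3** *Use the NT scaling and let $(x,s)\in\mathcal N$. In normal coordinates, $x_a,s_a=O(\sqrt r)$ and $x_c,s_c=O(r)$. For $0\le\alpha\le r^{-1/2}$,*
$$\frac{x(\alpha)\circ s(\alpha)}{\mu(\alpha)}=(1-\theta)v^2+\theta e+O(\theta\alpha^2r^{3/2}),\qquad \theta=\frac{\alpha\sigma}{\mu(\alpha)}\in[\sigma\alpha,\alpha]. \tag{6}$$
*Small steps are admissible. From any point of $\mathcal N$ they reach $\ell\ge1-\gamma+\frac\gamma4r^{-1/3}$ in $O(r^{5/12})$ iterations, and $d\le\gamma/7$ in $O(r^{3/4}\log 2r)$ iterations.*

*Proof* Equations (2) and (3) read
$$x_a+s_a=\sigma v^{-1}-v,\qquad x_c+s_c=-L(v)^{-1}(x_a\circ s_a).$$
The summands on each left side are orthogonal. Also $\|v\|^2=r$ and $\lambda_{\min}(v)^2\ge1-\gamma$. This gives the norm bounds, and (6) follows from (4).

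Choose $c_1$ so that the error in (6) is at most $\theta\gamma/14$ for $\alpha\le c_1r^{-3/4}$. As long as the arc is interior, Lemma 1 gives
$$\ell(\alpha)\ge(1-\theta)\ell+\theta(1-\gamma/2),\qquad d(\alpha)\le(1-\theta)d+\theta\gamma/14.$$
In particular $\det x(\alpha)\det s(\alpha)\ge((1-\gamma)\mu(\alpha))^r$. So the arc cannot reach the boundary of the cone, and the step is admissible. After $k$ small steps,
$$\ell_k\ge1-\gamma+\tfrac\gamma2\big(1-(1-\theta)^k\big),\qquad d_k\le(1-\theta)^kd_0+\gamma/14.$$
The first target is met when $k\theta\ge r^{-1/3}$. Since $d_0\le r$, the second is met when $k\theta\ge\log(14r/\gamma)$. □

For a large step, the error in (6) can exceed the gain $\theta e$. The next lemma removes its leading part.

**Lemma 4** *Let $K=\mathbb R^r_+$ and $(x,s)\in\mathcal N$, and let $\alpha\sqrt r$ be at most a sufficiently small constant. Define*
$$m=\frac1\mu\Big(x\circ s-\frac{\alpha^2}2\,x_a\circ s_a\Big),$$
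*and define $m^+$ in the same way, with the same $\alpha$, at $(x^+,s^+)=(x(\alpha),s(\alpha))$. Then*
$$m^+=(1-\theta)m+\theta e+O(\alpha^3r+\alpha^4r^2).$$

*Proof* The vectors $m$ and $m^+$ are unchanged in normal coordinates. Operations on vectors are componentwise here. By Lemma 3, the entries of $x^+/v$ and $s^+/v$ lie in $[1/2,2]$. Differentiating (4), and writing (2) at the next iterate, we obtain
$$s^+\dot x+x^+\dot s=\sigma e-v^2+O(\alpha^2r^{3/2}),\qquad s^+x_a^++x^+s_a^+=\sigma\mu^+e-x^+s^+.$$
By (4) and (5), the right sides differ by $O(\alpha)e+\alpha v^2+O(\alpha^2r^{3/2})$.

Subtract the equations and divide by $\sqrt{x^+s^+}$. The left side becomes the sum of the orthogonal vectors $\sqrt{s^+/x^+}\,(x_a^+-\dot x)$ and $\sqrt{x^+/s^+}\,(s_a^+-\dot s)$. Hence
$$x_a^+-\dot x,\ \ s_a^+-\dot s=O(\alpha\sqrt r+\alpha^2r^{3/2}),$$
and therefore
$$x_a^+s_a^+=x_as_a+2\alpha E+O(\alpha r+\alpha^2r^2).$$
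Subtract $\alpha^2/2$ times this identity from (4). The terms $\alpha^3E$ cancel, and we obtain
$$\mu^+m^+=(1-\alpha)m+\alpha\sigma e+O(\alpha^3r+\alpha^4r^2).$$
Division by $\mu^+$ gives the claim. □

**Theorem 1** *Let $K=\mathbb R^r_+$ and let $(x_0,s_0)$ be any point of $\mathcal N$. Take small steps until $\ell\ge1-\gamma+\frac\gamma4r^{-1/3}$ holds for the first time, and large steps from then on. Every step is admissible, and the algorithm stops after $O(r^{2/3}\log\epsilon^{-1})$ iterations.*

*Proof* By Lemma 3 there are $O(r^{5/12})$ small steps. Put $\beta=\gamma r^{-1/3}/16$ and $\alpha=c_2r^{-2/3}$. For $c_2$ small, the following hold at every point of $\mathcal N$.

- We have $\|m-x\circ s/\mu\|=O(\alpha^2r)\le\beta$.
- Along the arc, the error in (6) is $O(\alpha^3r^{3/2})\le\beta$.
- The error in Lemma 4 is $O(c_2^2\theta)\le\theta\gamma/2$.

Before the first large step, $\min_im_i\ge1-\gamma+3\beta$. Suppose that this holds at an iterate in $\mathcal N$. Then $\ell\ge1-\gamma+2\beta$, so the step is admissible by (6). Moreover,
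$$\min_im_i^+\ge(1-\theta)(1-\gamma+3\beta)+\theta(1-\gamma/2)\ge1-\gamma+3\beta.$$
By induction all large steps are admissible. The count follows from (5). □

### 4.2 Symmetric cones near the central path

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $Q_{x^{1/2}}s/\mu$. We use the centrality part of the primal-dual potential (Todd and Ye 1990) and the squared local length of the predictor:
$$\Psi=r\log\mu-\log\det x-\log\det s=\sum_i(\lambda_i-1-\log\lambda_i),$$
$$\mathcal E=\langle x_a,Q_x^{-1}x_a\rangle+\langle s_a,Q_s^{-1}s_a\rangle.$$
Both are unchanged in normal coordinates.

The convex function $\lambda-1-\log\lambda$ lies between $(\lambda-1)^2/3$ and $(\lambda-1)^2$ on $[1/2,3/2]$. Hence
$$d\le\gamma/7\ \Longrightarrow\ \Psi\le\gamma^2/48,\qquad \Psi\le\gamma^2/12\ \Longrightarrow\ d\le\gamma/2. \tag{7}$$

In Lemmas 5 and 6 we assume that $\Psi\le\gamma^2/12$ and that $\alpha\sqrt r$ is at most a sufficiently small constant. We treat the NT and XS scalings. The SX case follows by exchanging $x$ and $s$.

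By (1), Eq. (2) is equivalent to
$$x_a+Gs_a=\sigma\mu s^{-1}-x,\qquad G=Q_w\ \text{(NT)},\qquad G=Q_{x,s^{-1}}\ \text{(XS)}, \tag{8}$$
and this form is preserved by the change to normal coordinates. In these coordinates $v_i^2\in[1/2,3/2]$. For NT we have $G=I$. For XS, the map $G$ multiplies $V_{ij}$ by
$$t_{ij}=\frac{v_i^2+v_j^2}{2v_iv_j}=1+\frac{(v_i-v_j)^2}{2v_iv_j}.$$
Equation (3) becomes
$$x_c+Gs_c=-L(v)^{-1}(x_a\circ s_a)\ \ \text{(NT)},\qquad x_c+Gs_c=-Q_{x_a,v^{-1}}s_a\ \ \text{(XS)}. \tag{9}$$

If $\langle y,z\rangle=0$ and $G$ is self-adjoint with spectrum in $[1/2,2]$, then $\langle z,Gz\rangle=\langle z,y+Gz\rangle$, so
$$\|y\|+\|z\|=O(\|y+Gz\|). \tag{10}$$
Thus again $x_a,s_a=O(\sqrt r)$ and $x_c,s_c=O(r)$. In particular the arc is interior and $\mathcal E=O(r)$. Put $f=\sigma v^{-1}-v$ and $\chi=\chi_v(s_a)$. Then
$$\|f\|_2=O(1),\qquad \chi=O(\sqrt r),\qquad x_a+s_a=f+O(\chi). \tag{11}$$

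**Lemma 5** *Both $x_a^+-\dot x$ and $s_a^+-\dot s$ are $O\big(\alpha\sqrt r(1+\chi)+\alpha^2r^{3/2}\big)$.*

*Proof* Put $y=Q_v^{-1}s_a$. By (1), $(s^+)^{-1}=v^{-1}-\alpha y+O(\alpha^2r)$. So the right side of (8) at the next iterate is $f+O(\alpha\sqrt r)$.

We show below that $G^+=G+\alpha G'+O(\alpha^2r)$, where $G'=O(\sqrt r)$ and
$$\mathcal R:=2(x_c+Gs_c)+G's_a=O(\sqrt r(1+\chi)).$$
Since $\dot x+G^+\dot s=f+\alpha\mathcal R+O(\alpha^2r^{3/2})$, the lemma then follows from (10) applied to $G^+$. We write $\equiv$ for equality up to $O(\sqrt r(1+\chi))$.

*NT scaling.* The equation $Q_{e+z}s^+=x^+$ is equivalent to
$$z=\tfrac12L(s^+)^{-1}(x^+-s^+-Q_zs^+).$$
Here $x^+-s^+=O(\alpha\sqrt r)$ and $\|Q_zs^+\|\le3\|s^+\|_2\|z\|^2$. So the right side maps a ball of radius $O(\alpha\sqrt r)$ into itself and has a fixed point $z$ there. By uniqueness, $w^+=e+z$. The equation also gives $z=\frac\alpha2L(v)^{-1}(x_a-s_a)+O(\alpha^2r)$.

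As $G^+=I+2L(z)+Q_z$, we may take $G'=L\big(L(v)^{-1}(x_a-s_a)\big)$. Using $x_a=f-s_a$ and Lemma 2, we obtain
$$\tfrac12\mathcal R\equiv L(v)^{-1}(s_a\circ s_a)-s_a\circ L(v)^{-1}s_a=L(v)^{-1}[L(s_a),L(v)]L(v)^{-1}s_a\equiv0.$$

*XS scaling.* By bilinearity, $G'=Q_{x_a,v^{-1}}-Q_{v,y}$. Thus $\mathcal R=-Q_{x_a,v^{-1}}s_a-Q_{v,y}s_a$. Both $\chi_{v^{-1}}(s_a)$ and $\chi_v(y)$ are $O(\chi)$. Lemma 2 and (11) give
$$Q_{x_a,v^{-1}}s_a=x_a\circ(v^{-1}\circ s_a)+[L(v^{-1}),L(s_a)]x_a\equiv-s_a\circ(v^{-1}\circ s_a).$$
Lemma 2 also gives $y\circ(v\circ s_a)\equiv v\circ(y\circ s_a)\equiv s_a\circ(v\circ y)$. Hence $Q_{v,y}s_a\equiv s_a\circ(v\circ y)$. Finally $v\circ y=v^{-1}\circ s_a$, as one checks on each Peirce space. So $\mathcal R\equiv0$. □

The term containing $\chi$ has no counterpart in Lemma 4. It will be absorbed by a second order decrease of $\Psi$, which is also absent in LP.

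**Lemma 6** *We have $\Psi^+\le\Psi+O(\alpha^2r)$ and*
$$\Psi^+-\frac{\alpha^2}4\mathcal E^+\le(1-\alpha\sigma)\Psi-\frac{\alpha^2}4\mathcal E+O(\alpha^2+\alpha^4r^2).$$

*Proof* Write $\hat z=Q_{v^{-1/2}}z$. For small $\|z\|$,
$$-\log\det(v+z)=-\log\det v-\operatorname{tr}\hat z+\tfrac12\|\hat z\|^2-\tfrac13\operatorname{tr}\hat z^3+O(\|z\|^4).$$
With (5), this gives $\Psi^+=\Psi+\alpha\psi_1+\alpha^2\psi_2+\alpha^3\psi_3+O(\alpha^4r^2)$. We estimate the three coefficients.

Since $Gv^{-1}=v^{-1}$, Eq. (8) gives
$$\psi_1=-r(1-\sigma)-\langle v^{-1},f\rangle=-\sigma\sum_i(\lambda_i^{-1}-1)\le-\sigma\Psi.$$

In both cases of (9), $\langle v^{-1},x_c+s_c\rangle=-\langle v^{-2},x_a\circ s_a\rangle$. For XS this uses $Q_{x_a,v^{-1}}v^{-1}=x_a\circ v^{-2}$. Hence
$$\psi_2=-\tfrac r2(1-\sigma)^2+\langle v^{-2},x_a\circ s_a\rangle+\tfrac12\big(\|\hat x_a\|^2+\|\hat s_a\|^2\big).$$
We split the last two terms over the Peirce spaces. As $\operatorname{tr}v^{-2}\ge r$, the diagonal spaces contribute
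$$\tfrac12\|\sigma v^{-2}-e\|^2\le\tfrac r2(1-\sigma)^2+\tfrac12\|v^{-2}-e\|^2=\tfrac r2(1-\sigma)^2+O(1).$$
For $i<j$ we have $(x_a)_{ij}=-g(s_a)_{ij}$, with $g=1$ or $g=t_{ij}$. So $V_{ij}$ contributes
$$\Big(\frac{1+g^2}2-g\,t_{ij}\Big)\frac{\|(s_a)_{ij}\|^2}{v_iv_j}\le(1-t_{ij})\frac{\|(s_a)_{ij}\|^2}{v_iv_j}.$$
It follows that $\psi_2\le-\frac29\chi^2+O(1)$.

By (11),
$$\operatorname{tr}(\hat x_a^3+\hat s_a^3)=\langle\hat x_a+\hat s_a,\ \hat x_a^2-\hat x_a\circ\hat s_a+\hat s_a^2\rangle=O(r(1+\chi)). \tag{12}$$
So $\psi_3=B+O(r(1+\chi))$, where $B=\langle\hat x_a,\hat x_c\rangle+\langle\hat s_a,\hat s_c\rangle=O(r^{3/2})$. Altogether,
$$\Psi^+\le(1-\alpha\sigma)\Psi-\tfrac29\alpha^2\chi^2+\alpha^3B+O\big(\alpha^2+\alpha^3r(1+\chi)+\alpha^4r^2\big). \tag{13}$$
This implies the first claim.

By (1), $\langle y,Q_{v+z}^{-1}y\rangle=\|\hat y\|^2-2\langle\hat z,\hat y^2\rangle+O(\|z\|^2\|y\|^2)$ for every $y$ and small $\|z\|$. With Lemma 5 and (12) we get
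$$\mathcal E^+=\mathcal E+4\alpha B+O\big(\alpha r(1+\chi)+\alpha^2r^2\big).$$
Subtracting $\alpha^2/4$ times this identity from (13) cancels $B$. It remains to use $\alpha^3r\le\alpha^2+\alpha^4r^2$ and, for a constant $C$,
$$C\alpha^3r\chi\le\tfrac29\alpha^2\chi^2+O(\alpha^4r^2).\qquad\square$$

**Theorem 2** *Let $K$ be any symmetric cone of rank $r$, and let $(x_0,s_0)$ be strictly feasible with $d(x_0,s_0)\le\gamma/7$. Use the NT, XS or SX scaling and take large steps throughout. Every step is admissible, and the algorithm stops after $O(r^{2/3}\log\epsilon^{-1})$ iterations.*

*Proof* Put $\beta=\gamma^2/48$, $\alpha=c_2r^{-2/3}$ and $\widehat\Psi=\Psi-\alpha^2\mathcal E/4$. We show by induction that $\widehat\Psi\le\beta$ and $\Psi\le2\beta$. At the start this follows from (7).

Let $c_2$ be small. The first claim of Lemma 6, applied to each step length up to $\alpha$, gives $\Psi\le3\beta$ along the arc. So the step is admissible by (7), and $\mathcal E^+=O(r)$. Since $\alpha^2+\alpha^4r^2=O(c_2\alpha)$ and $\widehat\Psi\le\Psi$, the second claim gives
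$$\widehat\Psi^+\le(1-\alpha\sigma)\widehat\Psi+\alpha\sigma\beta\le\beta.$$
Then $\Psi^+\le\beta+O(\alpha^2r)\le2\beta$. The count follows from (5). □

Taking the small steps of Lemma 3 first gives the following bound.

**Corollary 1** *For the NT scaling, on every symmetric cone and from every point of $\mathcal N$, the algorithm can be run with $O(r^{3/4}\log 2r+r^{2/3}\log\epsilon^{-1})$ admissible steps.*

**Remark 2** The self-dual embedding (see Luo et al. 2000) produces a problem of rank $O(r)$ with a known point on its central path. Theorem 2 applies to that problem.

### 4.3 A lower bound for second order cone and semidefinite programming

We now show that the exponent $3/4$ in Corollary 1 cannot be lowered. The example uses many constraints arranged along a conic, a device that goes back to Powell (1993).

Let $\delta>0$ be small, and let $r$ be large in terms of $\delta$. Until the proof of Theorem 3, implied constants do not depend on $\delta$. Put
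$$\omega=\delta^{3/2},\quad M=\lceil\delta^{-2}\rceil,\quad R=\sqrt{r/M},\quad \mathcal T=\tfrac1M\mathbb Z\cap[-R,R],\quad N=r-2|\mathcal T|-4.$$
Then $N/(MR^2)\to1$ as $r\to\infty$. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**The problem.** The affine space $\{x:Ax=b\}$ has five parameters $\xi,\eta,\zeta,\eta_+,\eta_-$. Its points consist of the following blocks, whose ranks add up to $r$.

- There are $N$ *scalar blocks*, each equal to $x_*=1-\xi/R$.
- For each $t\in\mathcal T$ there is an *array block*
$$X_t=\begin{pmatrix}y_t&\zeta\\ \zeta&y_t+1\end{pmatrix},\qquad y_t=\eta-2t\xi+t^2.$$
- There are two *test blocks*
$$X_\pm=\begin{pmatrix}1&\xi\pm\zeta\\ \xi\pm\zeta&\eta_\pm\end{pmatrix}.$$

Put $g=\eta-\xi^2$ and $u=t-\xi$, so that $y_t=g+u^2$.

Each matrix block has a moving frame. In an array block let $\Gamma=\operatorname{diag}(y_t,y_t+1)^{1/2}$ and
$$\bar X=\Gamma^{-1}X\Gamma^{-1}=I+\frac{\zeta}{\det\Gamma}J,\qquad \bar S=\Gamma S\Gamma.$$
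In a test block let
$$\Gamma=\begin{pmatrix}1&0\\ \xi\pm\zeta&1\end{pmatrix},\qquad \bar X=\Gamma^{-1}X\Gamma^{-T},\qquad \bar S=2\,\Gamma^TS\Gamma.$$
There $\bar X$ is diagonal and $\bar X_{11}=1$. A bar on a direction denotes the same transformation, taken at the current iterate.

**The starting point.** Take $\xi=\zeta=0$ and $\eta=\eta_\pm=1$. Let $\bar S=I+\delta J$ in the array blocks and $S_\pm=I/2$. Give all scalar dual blocks the same value $s_*$, chosen so that $(1-\gamma)\mu_0=1/2$. Finally let $c=s_0$.

As $r\to\infty$ we have $s_*\to\mu_0>1/2$. The eigenvalues of $XS$ are $1\pm\delta$ in the array blocks and $1/2$ in the test blocks. Hence $(x_0,s_0)\in\mathcal N$.

The idea is as follows. The scalar blocks push $\xi$ forward at a speed of order $R$, while the array keeps $g$ near $1$ and $\zeta$ near $0$. The corrector nevertheless predicts an acceleration of $\zeta$, always with the same sign. One test block pays for this error at every iteration.

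We call a strictly feasible pair *regular* if it satisfies the following conditions.

- **(R1)** $|g-1|\le\omega$ and $|\zeta|\le\omega$.
- **(R2)** $\|\bar X+\bar S-2I-\delta J\|\le\omega$ in every array block.
- **(R3)** $\|\bar X-I\|\le\omega$ and $\|\bar S-I\|\le\omega$ in both test blocks.
- **(R4)** The scalar dual blocks have a common value $s_*$, and $|x_*-1|$, $|s_*-\mu_0|$, $|\mu-\mu_0|$ are at most $\omega$.

The starting point is regular. At a regular pair, $\bar X=I+O(\omega)$ in every matrix block. The difference $\bar S-\bar X$ is $\delta J+O(\omega)$ in the array blocks and $O(\omega)$ in the test blocks.

**Lemma 7** *Use any of the three scalings at a regular pair. In each matrix block there is a linear map $\mathcal G$ such that*
$$\mathcal G\bar X=\bar S,\qquad \mathcal GU=U+(\bar S-\bar X)\circ U+O(\delta^2\|U\|), \tag{14}$$
*and $\bar S_a=-\mathcal G\bar X_a+Y_a$, $\bar S_c=-\mathcal G\bar X_c+Y_c$, where*
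$$Y_a=O(1),\qquad Y_c=\bar X_a\circ\mathcal G\bar X_a+O(\omega\|\bar X_a\|^2+\|\bar X_a\|). \tag{15}$$

*Proof* Let $Z=p^2$, which is $W^{-1}$, $S$ or $X^{-1}$, where $WSW=X$. With $\operatorname{sym}C=(C+C^T)/2$, Eqs. (2) and (3) read
$$\operatorname{sym}\big(Z(X_aS+XS_a+XS-\sigma\mu I)\big)=0,\qquad \operatorname{sym}\big(Z(X_cS+XS_c+X_aS_a)\big)=0.$$
Under a change of frame $Z$ transforms like $S$, up to a positive factor. So the same equations hold in the frame, with $2\mu$ in place of $\mu$ in a test block. We drop the bars. Then $Z=I+O(\delta)$, and the map $Y\mapsto\operatorname{sym}(ZXY)$ on symmetric matrices is within $O(\delta)$ of the identity.

Define $\mathcal G$ by $\operatorname{sym}(Z(US-X\,\mathcal GU))=0$. Clearly $\mathcal GX=S$. For $Y=U+(S-X)\circ U$, the matrix $US-XY$ is $O(\delta\|U\|)$ and its symmetric part is $O(\delta^2\|U\|)$. Hence $\operatorname{sym}(Z(US-XY))=O(\delta^2\|U\|)$, which proves (14).

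The first equation gives $Y_a=\sigma\mu X^{-1}-S$. The second gives
$$\operatorname{sym}\big(Z(XY_c-X_a\,\mathcal GX_a)\big)=O(\|X_a\|).$$
For $Y=X_a\circ\mathcal GX_a$, the matrix $XY-X_a\,\mathcal GX_a$ is $O(\delta\|X_a\|^2)$ and its symmetric part is $O(\omega\|X_a\|^2)$. This proves (15) in the same way. □

For a primal direction we use the coordinates
$$z=(z_1,z_2,z_3)=(\Delta\xi,\ \Delta\eta-2\xi\Delta\xi,\ \Delta\zeta).$$
We write $z^a$ and $z^c$ for those of the predictor and the corrector. We also put
$$D_\pm=\langle X_\pm,S_\pm\rangle-2(1-\gamma)\mu.$$
These two numbers vanish at the start and are nonnegative in $\mathcal N$.

**Lemma 8** *There is an absolute constant $c_0>0$ with the following property. At a regular pair in $\mathcal N$, the number $\Lambda=z_1^a$ is positive, $\Lambda=\Theta(R)$, and*
$$z^a=\Lambda(1,0,0)+O(\omega R),\qquad z^c=\Lambda^2(0,1,-c_0\delta)+O(\omega R^2). \tag{16}$$
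*Moreover, for some constant $C$ and all $\alpha\in[0,1]$,*
$$D_-(\alpha)\le D_-+C\alpha-C^{-1}\delta(\alpha R)^3,\qquad D_+(\alpha)\le D_++C\alpha+C\delta(\alpha R)^3. \tag{17}$$

*Proof* Define the following functions of $u$:
$$\phi=(1+u^2)^{-1/2},\qquad P=\operatorname{diag}\Big(\frac1{1+u^2},\frac1{2+u^2}\Big),\qquad \rho=\sqrt{\det P},$$
$$F_1=-2uP,\qquad F_2=P,\qquad F_3=\rho J.$$
Each $F_i$ is $O(\phi)$. By (R4), $|\xi|\le R/2$. So for any function $\varphi$ with $|\varphi|+|\varphi'|=O(\phi^2)$,
$$\frac1M\sum_{t\in\mathcal T}\varphi(t-\xi)=\int_{\mathbb R}\varphi+O(1/M+1/R)=\int_{\mathbb R}\varphi+O(\delta^2). \tag{18}$$

*The reduced system.* Consider either direction. In an array block its primal part is
$$U=(z_2-2uz_1)\Gamma^{-2}+\frac{z_3}{\det\Gamma}J=\sum_iz_iF_i+O(\omega\phi\|z\|). \tag{19}$$
In a test block it is $U=(z_1\pm z_3)J+\operatorname{diag}(0,z_\pm)$, where $z_\pm$ are the two remaining coordinates. In every matrix block the dual part is $-\mathcal GU+Y$, with $Y=Y_a$ or $Y=Y_c$.

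In a scalar block the primal part is $-z_1/R$ and the dual part is $s_*z_1/(x_*R)+Y_*$. For the predictor, $Y_*=\sigma\mu/x_*-s_*$, so $-Y_*=\Theta(1)$ is positive. For the corrector, $-x_*Y_*$ is the product of the two scalar predictor components.

The dual part is orthogonal to all primal directions. Varying $z_\pm$ shows that its $(2,2)$ entry vanishes in the test blocks. Hence both parts are $O(\|z\|+\|Y\|)$ there. Now vary $z_1,z_2,z_3$, divide by $M$, and use (14), (18) and (19). We obtain
$$Hz=-\frac{NY_*}{MR}\begin{pmatrix}1\\0\\0\end{pmatrix}+\frac1M\sum_t\big(\langle F_i,Y\rangle\big)_{i=1}^3+O\Big(\omega\|z\|+\frac\omega M\sum_t\phi\|Y\|+\delta^2\max_\pm\|Y\|\Big). \tag{20}$$
The sums run over the array blocks and the maximum over the test blocks. Here $H_{ij}=\int\langle F_i,F_j+\delta J\circ F_j\rangle$, except that $Ns_*/(MR^2x_*)$ is added to $H_{11}$. By parity,
$$H=\begin{pmatrix}\Theta(1)&0&0\\0&\int\operatorname{tr}P^2&\delta\int\rho\operatorname{tr}P\\0&\delta\int\rho\operatorname{tr}P&2\int\rho^2\end{pmatrix},$$
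with $H_{11}>0$. In particular $H^{-1}=O(1)$.

*The predictor.* Since $Y_a=O(1)$, the sum in (20) is $O(\log R)$. The first term is a positive multiple of $(1,0,0)$ of size $\Theta(R)$. This gives the claims about $\Lambda$ and $z^a$.

*The corrector.* Now $Y_*=O(1)$, and $Y_c=O(R^2)$ in the test blocks. In an array block $\bar X_a=\Lambda F_1+O(\omega R\phi)$. Since $J\circ F_1=-u(\operatorname{tr}P)J$, Eqs. (14) and (15) give
$$Y_c=\Lambda^2\big(4u^2P^2+\delta u^2(\operatorname{tr}P)^2J\big)+O(\omega R^2\phi^2+R\phi).$$
So (20) becomes
$$Hz^c=\Lambda^2\Big(0,\ \int4u^2\operatorname{tr}P^3,\ \ 2\delta\int u^2\rho(\operatorname{tr}P)^2\Big)+O(\omega\|z^c\|+\omega R^2).$$
We have $P'=-2uP^2$ and $\rho'=-u\rho\operatorname{tr}P$. Integrating the derivatives of $u\operatorname{tr}P^2$ and $u\rho\operatorname{tr}P$ over $\mathbb R$ gives
$$\int4u^2\operatorname{tr}P^3=\int\operatorname{tr}P^2,\qquad \int\rho\operatorname{tr}P=\int u^2\rho\big((\operatorname{tr}P)^2+2\operatorname{tr}P^2\big).$$
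Solving the system now yields (16), with
$$c_0=\frac{\int u^2\rho\,\big(2\operatorname{tr}P^2-(\operatorname{tr}P)^2\big)}{2\int\rho^2}=\frac{\int u^2\rho\,(P_{11}-P_{22})^2}{2\int\rho^2}>0.$$

*The test blocks.* From $(\bar S_a)_{22}=0$ and (16) we get $\bar X_a=\Lambda J+O(\omega R)$ and $\bar S_a=-\Lambda J+O(\omega R)$. Thus $Y_c=\Lambda^2I+O(\omega R^2)$ and $\bar X_c=O(R^2)$. It follows that
$$(\bar X_c)_{12}=\mp c_0\delta\Lambda^2+O(\omega R^2),\qquad (\bar S_c)_{12}=\pm c_0\delta\Lambda^2+O(\omega R^2).$$
In a test block, primal directions have zero $(1,1)$ entry and dual directions have zero $(2,2)$ entry. So their original inner product equals the product of their $(1,2)$ entries in the frame. Taking the trace of (4) in that block gives
$$D_\pm(\alpha)=(1-\alpha)D_\pm+2\gamma\sigma\mu\alpha\pm2c_0\delta(\alpha\Lambda)^3\big(1+O(\sqrt\delta)\big)-c_0^2\delta^2(\alpha\Lambda)^4\big(1+O(\sqrt\delta)\big).$$
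The last term is nonpositive, and (17) follows. □

**Lemma 9** *Suppose that the iterates with indices $0,\dots,k$ lie in $\mathcal N$. Put $T_j=\sum_{i<j}\alpha_i$ and $h_j=\alpha_jR$. If $T_{k-1}\le\delta^8$, then all these iterates are regular and*
$$\delta\sum_{j<k}h_j^3\le C^2T_k. \tag{21}$$

*Proof* By induction we may assume that the iterates before the $k$-th are regular. Summing the first inequality in (17) and using $D_-\ge0$ gives (21), and the same bound for every smaller index.

In particular, $\delta h_j^3\le C^2(\delta^8+h_j/R)$ for $j<k$. If $h_j>\delta^2$, then $\delta\le C^2(\delta^2+\delta^{-4}/R)$, which is false for small $\delta$ and large $R$. So
$$h_j\le\delta^2\quad(j<k),\qquad T_k\le2\delta^8.$$
By (17) and (21), $D_\pm=O(\delta^8)$ at the $k$-th iterate. We now prove (R1)–(R4) there with $O(\delta^2)$ in place of $\omega$, with constants independent of $k$. For small $\delta$ this closes the induction.

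*(R4).* The scalar dual blocks remain equal. By (16), one step changes $x_*$, $s_*$ and $\mu$ by $O(\alpha+\alpha^2R)=O(\alpha)$. The total change is $O(\delta^8)$, and initially $|s_*-\mu_0|\le\delta^2$ for large $r$.

*(R3).* Both eigenvalues of $X_\pm S_\pm$ are at least $(1-\gamma)\mu=\frac12-O(\delta^8)$, and their sum is at most $1+O(\delta^8)$. Hence $\bar X^{1/2}\bar S\bar X^{1/2}=I+O(\delta^8)$. Dual feasibility keeps $(S_\pm)_{22}=1/2$, that is, $\bar S_{22}=1$. Since $\bar X$ is diagonal with $\bar X_{11}=1$, we get $\bar X,\bar S=I+O(\delta^8)$.

*(R2).* Consider one step, with $h=\alpha R$. By (16), the coordinates $z=\alpha z^a+\alpha^2z^c$ of the primal increment satisfy
$$0<z_1=\Theta(h),\qquad z_2,z_3=O(\delta h). \tag{22}$$
Fix an array block. Let $U=O(h\phi)$ be its primal increment in the old frame, and let the subscript $d$ denote the diagonal part. By Lemma 7 the dual increment is $-\mathcal GU+O(\alpha+h^2\phi^2)$. The new frame is $\Gamma(I+U_d)^{1/2}$. Therefore $\bar X+\bar S$ changes by
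$$U-\mathcal GU+U_d\circ(\bar S-\bar X)+O(\alpha+h^2\phi^2).$$

The part that is linear in $U$ vanishes for $U=\bar X$, because $\mathcal G\bar X=\bar S$ and $\bar X_d=I$. So in that part we may replace $U$ by $U'=U-U_{11}\bar X$. By (19) and (22), $U'=O(h\phi^2)$ and $U'-U'_d=O(\delta h\phi^2)$. By (14), the linear part equals
$$-(\bar S-\bar X)\circ(U'-U_d')+O(\delta^2\|U'\|)=O(\delta^2h\phi^2).$$
Since $h\le\delta^2$, the change in one step is $O(\alpha+\delta^2h\phi^2)$.

By (22), $\xi$ increases by $\Theta(h_j)$ in step $j$, and $h_j\le1$. Hence
$$\sum_jh_j\,\phi(t-\xi_j)^2=O\Big(\int_{\mathbb R}\phi^2\Big)=O(1).$$
The total change of $\bar X+\bar S$ is thus $O(\delta^2)$.

*(R1).* The last step changes $g$ by $z_2-z_1^2$ and $\zeta$ by $z_3$. So $|g-1|\le2\omega$ and $|\zeta|\le2\omega$. Dual feasibility, applied to the parameters $\eta$ and $\zeta$, shows that
$$\frac1M\sum_t\operatorname{tr}S_t\qquad\text{and}\qquad\frac1M\Big(\sum_t(S_t)_{12}+(S_+)_{12}-(S_-)_{12}\Big)$$
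keep their initial values. In the array blocks we have just shown that $\bar S=I+(\delta-\zeta/\det\Gamma)J+O(\delta^2)$.

By (18), the first quantity is $\pi\big(g^{-1/2}+(g+1)^{-1/2}\big)+O(\delta^2)$. Comparison with the start gives $g=1+O(\delta^2)$.

In the test blocks $(S_\pm)_{12}=-(\xi\pm\zeta)/2+O(\delta^8)$, so their joint contribution to the second quantity is $O(\omega/M)$. That quantity therefore equals $\delta\int\rho-\zeta\int\rho^2+O(\delta^2)$. Comparison with the start gives $\zeta=O(\delta^2)$. □

We can now prove the lower bound.

**Theorem 3** *Fix $\sigma,\gamma\in(0,1)$. For every sufficiently large $r$ there are a problem over a product of half-lines and three-dimensional second order cones, of total rank $r$, and a starting point in $\mathcal N$, with the following property. For the NT, XS and SX scalings, and for every choice of step lengths in $(0,1]$ that keeps the iterates in $\mathcal N$,*
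$$\mu_k\le\mu_0/2\quad\text{implies}\quad k=\Omega(r^{3/4}).$$
*The same holds for the cone $\mathbb S^r_+$ of real positive semidefinite matrices of order $r$.*

*Proof* The cone $\mathbb S^2_+$ is the three-dimensional second order cone, so the problem above has the stated form. Fix a sufficiently small $\delta$, depending only on $\sigma$ and $\gamma$.

By (5), $\mu_j\ge(1-T_j)\mu_0$. Hence there is a first index $j\le k$ with $T_j>\delta^8$. Hölder's inequality and Lemma 9 give
$$\frac{T_j^3}{j^2}\le\sum_{i<j}\alpha_i^3\le\frac{C^2T_j}{\delta R^3}.$$
Therefore $k\ge j\ge C^{-1}\delta^{17/2}(r/M)^{3/4}$.

For $\mathbb S^r_+$, place the blocks along the diagonal, and keep the same five-dimensional primal affine space and the same $c$. The block diagonal directions solve (2) and (3) for this problem. By uniqueness the iterates are the same. □

Let $I(K)$ be the number of NT iterations needed to halve the gap with the best step lengths, in the worst case over all problems on $K$ and all starting points in $\mathcal N$. Theorems 1 and 3 and Lemma 3 give the following separation.

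**Corollary 2** *For fixed $\sigma$ and $\gamma$, $I(\mathbb R^r_+)=O(r^{2/3})$, whereas $I(\mathbb S^r_+)=\Theta(r^{3/4})$.*

**Remark 3** With a feasible start, the algorithm of Zhang and Zhang (2011) is one of those covered by Theorem 3. So the power $r^{3/4}$ in their NT bound cannot be lowered.

**Remark 4** The constant $c_0$ in Lemma 8 shows where noncommutativity enters. It would vanish if $P_{11}=P_{22}$. In that case the primal and dual array blocks would commute, and each would split into two linear constraints.

## 5 Conclusions

The rank of the cone does not determine what second order corrector steps can achieve in the wide neighborhood. With feasible iterates and a fixed centering parameter, the exponent $2/3$ is attainable for LP from every point of the neighborhood, and for every symmetric cone from points near the central path. For SOCP and SDP from an arbitrary point of the neighborhood, the exact exponent for halving the gap with the NT scaling is $3/4$. By Corollary 1, this higher cost can be confined to an initial phase.

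We have not shown that the exponent $2/3$ is optimal. Our upper bounds use prescribed step lengths, and we do not claim them for the rule that always takes the longest admissible step. The constant in Theorem 3 is very small, so the result is an asymptotic statement and not a prediction of practical performance.
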